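# Identifiable Tucker Decompositions under Unknown Core Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

A Tucker model gives each modality its own latent variables and records their interactions in a core tensor. The data determine it only up to a change of basis in every modality. Zeros in the core have long been used to remove this ambiguity, but uniqueness has been known only for special patterns. We settle the question for almost every pattern of every size. Consider a core of order $d\ge3$ with large, comparable dimensions $n_1,\dots,n_d$, a uniformly random unknown support of any given size, and generic values. With probability tending to one, it is the unique sparsest core, up to permutation and scaling, *if and only if no slice is empty and it has at least $\sum_m n_m(n_m-1)+1$ zeros*. The threshold is exact to a single zero. The factor matrices need only have full column rank. The proof rests on two deterministic criteria, one of which transfers identifiability between a support and its complement.

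## 1 Introduction

Many multi-view latent variable models have moments in Tucker form (Tucker, 1966). Suppose that an image, a caption and a sound track each depend on their own hidden class. The joint law of the observations is then the joint law of the classes, transformed along each axis by an unknown matrix. When the three classes coincide, the core is diagonal and Kruskal's theorem identifies the model (Kruskal, 1977; Allman et al., 2009). When they are merely dependent, it does not apply.

Some combinations of classes may never occur, and these zeros could pin down the bases. Kiers, ten Berge and Rocci (1997) proved this for a class of $3\times3\times3$ cores. Ten Berge (2004) asked for general principles to replace case-by-case decisions on whether a zero pattern gives uniqueness. We know of no result that says how many zeros are needed, even when their positions are given.

Our starting point is an idea from multimodal causal representation learning. Benhamza, Clausel and Tami (2026), following Sun et al. (2025), reduce the ambiguity to one change of coordinates per modality, and remove it by minimizing the number of cross-modal interactions. Their *mixing density* assumption states that every change of coordinates other than a scaled permutation increases this number. We apply this principle to the Tucker core, and we prove the density property instead of assuming it.

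For $n\times n\times n$ cores, our main theorem shows that almost every pattern is identifiable at all densities from about $(\log n)/n^2$ to about $1-3/n$. With $3n(n-1)$ zeros or fewer, no pattern is identifiable. With one more zero, almost every pattern is, even though the positions of the zeros are unknown.

## 2 Related Work

**Identifiable Tucker models.** Earlier guarantees constrain either the factors or the core.

(a) **Structured factors.** Anandkumar et al. (2015) use sparse factors satisfying expansion conditions. Saha et al. (2025) use nonnegative factors that are separable or sufficiently scattered. Mu (2026) treats matrix tri-factorization with sparse outer factors. Our factors are arbitrary injective matrices.

(b) **Structured cores.** Uniqueness is known for diagonal cores (Kruskal, 1977), block-diagonal cores (De Lathauwer, 2008), and the cores of Kiers et al. (1997). Rocci and ten Berge (2002) study how many zeros a change of basis can create. Brooksbank et al. (2024) give algorithms that detect certain block patterns. The closest recent uniqueness theorem is that of Ribot, Seigal and Zwiernik (2025), which resolves a conjecture of Mesters and Zwiernik (2024). It concerns orthogonal factors and one prescribed pattern. We allow all changes of basis and all competing patterns.

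**Sparsity as a selection principle.** Spielman et al. (2012) prove uniqueness of the sparsest representation in complete dictionary learning, where a single basis changes. Here $d$ bases change together, so entries created by one can be cancelled by another. Li et al. (2026), like Benhamza et al. (2026), take strict minimality under modality-wise changes as a hypothesis.

**Borrowed tools.** Passing from a generic ambiguity to an equality of tangent spaces follows Connelly (2005) and Chiantini and Ottaviani (2012). Stresses and redundant constraints come from rigidity theory (Hendrickson, 1992; Gortler et al., 2010). Our complement theorem is modelled on projective duality (Gelfand et al., 1994). Ribot et al. (2025) also pass to the complementary pattern, for a fixed orthogonal transformation.

## 3 Model Definition

Fix $d\ge3$ and $n_1,\dots,n_d\ge2$. The elements of $\Omega=[n_1]\times\dots\times[n_d]$ are called *cells*. Put
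$$N=|\Omega|,\qquad r=\sum_{m=1}^d n_m(n_m-1).$$
A *pattern* is a set $S\subseteq\Omega$, and its *zeros* are the cells of $Z=\Omega\setminus S$. Let $V_S\subseteq\mathbb R^\Omega$ be the space of tensors that vanish outside $S$.

**Generating process.** We observe
$$\mathcal T=(A_1\otimes\dots\otimes A_d)\,x,\qquad x\in V_S, \tag{1}$$
where each $A_m$ has $n_m$ linearly independent columns. The factors $A_m$, the core $x$ and the pattern $S$ are all unknown.

**Example 1: Multi-view latent classes.** Let $H=(H_1,\dots,H_d)$ have law $x$ on $\Omega$. Given $H$, draw $X_1,\dots,X_d$ independently with $\mathbb P(X_m=j\mid H)=A_m(j,H_m)$. The law of $(X_1,\dots,X_d)$ is (1), and $Z$ lists the impossible combinations of classes.

The group $G=\prod_m GL_{n_m}(\mathbb R)$ acts by $gx=(g_1\otimes\dots\otimes g_d)x$. Replacing $x$ by $gx$ and each $A_m$ by $A_mg_m^{-1}$ preserves $\mathcal T$. Call $g$ *monomial* if every $g_m$ is a scaled permutation matrix. Our objective is to determine when sparsity rules out every other $g$.

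## 4 Identifiability Theory

**Notations.** The cell $c[m\to i]$ is $c$ with its $m$th coordinate replaced by $i$. As $i$ varies, these cells form the *$m$-line* through $c$. Two distinct cells on a common line are *neighbors*. The *slice* $(m,i)$ is $\{c:c_m=i\}$, and $m$ is its *mode*. We write $e_c$ for a coordinate tensor and $\|x\|_0$ for the number of nonzero entries.

Let $\mathfrak g$ be the space of tuples $\xi=(\xi^{(m)})_m$ of $n_m\times n_m$ matrices. Let $\mathfrak o\subset\mathfrak g$ be the $r$-dimensional subspace of tuples with zero diagonals. The derivative of the action of $G$ is
$$(\xi x)_c=\sum_m\sum_i \xi^{(m)}_{c_m i}\,x_{c[m\to i]}.$$
For $Y\subseteq\Omega$, let $R_Y(x)$ be the $|Y|\times r$ matrix of the map $\xi\mapsto(\xi x)|_Y$ on $\mathfrak o$. Its columns are indexed by triples $(m,a,i)$ with $a\ne i$. The entry in row $c$ is $x_{c[m\to i]}$ if $c_m=a$, and $0$ otherwise. For $x\in V_S$, put
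$$T_x=V_S+\mathfrak gx=V_S+\mathfrak ox,\qquad \dim T_x=|S|+\operatorname{rank}R_Z(x). \tag{2}$$

### 4.1 Overview of the contributions

**Definition 4.1 (Component-wise identifiability).** A core $x$ is *uniquely sparsest* if $\|gx\|_0>\|x\|_0$ for every non-monomial $g\in G$. A pattern $S$ is *identifiable* if Lebesgue-almost every $x\in V_S$ is uniquely sparsest.

**Definition 4.2 (Rigidity).** A core $x\in V_S$ is *rigid* if $R_Z(x)$ has rank $r$. The pattern $S$ is rigid if some, and hence almost every, $x\in V_S$ is rigid.

**Example 2 (Example 1, continued).** Suppose that class $a$ of the first modality is compatible with every combination that class $i$ is compatible with. Adding a multiple of slice $(1,i)$ to slice $(1,a)$ then preserves all zeros. The pattern is neither rigid nor identifiable.

**Theoretical contributions.** We show that rigidity already implies global minimality. We then give two deterministic criteria for uniqueness, and use them to determine identifiability for random patterns of every size.

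**Sketch of the proofs.** The rank-one terms of any equally sparse competitor must lie in $T_x$. For sparse patterns, $2\times2$ minors locate these terms. For dense patterns we use a normal vector to $T_x$. It is supported on the zeros, so it is itself a sparse core, and its uniqueness gives the uniqueness of $x$. All proofs are in Appendix A.

### 4.2 Identification of the sparsity level

**Theorem 4.1 (Global minimality).** *Assume that $S$ is rigid. For almost every $x\in V_S$, the following holds. If $g\in G$ and the support $S'$ of $gx$ satisfies $|S'|\le|S|$, then $|S'|=|S|$ and $g^{-1}V_{S'}\subseteq T_x$.*

**Discussion on the assumptions.** Rigidity is a rank condition on one explicit matrix. The conclusion nevertheless covers all competing patterns and arbitrarily large changes of basis.

### 4.3 Component-wise identifiability

**Preliminary notations.** Let $K\subseteq S$. Take cells $s,s'\in K$ in slice $(m,i)$, a mode $l\ne m$ and an index $a\neq i$. They define a *rectangle* in slice $(m,a)$, with corners
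$$b=s[m\to a],\quad b'=s'[m\to a],\quad c=b[l\to s'_l],\quad c'=b'[l\to s_l].$$
The rectangle is a *witness* for $(m,a,i)$ if all four corners lie in $Z$, the only neighbors of $b$ and $b'$ in $K$ are $s$ and $s'$ respectively, and $c$ has no neighbor in $K$.

Slices with very few cells of $S$ need separate treatment, so we allow some slices to be declared *light*. Each pair of a light slice $(m,i)$ and a cell $s\in S$ in it defines a *spoke*, namely the $m$-line through $s$.

**Theorem 4.2 (Rectangle criterion).** *Assume that for some $K\subseteq S$ and some choice of light slices:*

- *A1 (**Witnesses**): Every $(m,a,i)$ with $a\ne i$ and $(m,i)$ not light has a witness.*

*If some slice is light, assume also that $K=S$ and:*

- *A2 (**Separation**): Every light slice meets $S$. The spokes are pairwise disjoint, and each contains exactly one cell of $S$.*
- *A3 (**Exposure**): Every other slice $(m,j)$ contains a cell of $S$ whose $m$-line has no other cell in $S$ or on a spoke.*

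*Then $S$ is identifiable.*

**Theorem 4.3 (Complement duality).** *Assume that there are $x_0\in V_S$ and $\omega_0\in V_Z$ satisfying:*

- *B1 (**Orthogonality**): $\langle\omega_0,\xi x_0\rangle=0$ for all $\xi\in\mathfrak o$.*
- *B2 (**Two-sided rigidity**): Both $R_Z(x_0)$ and $R_S(\omega_0)$ have rank $r$.*

*Then $S$ is identifiable if and only if the pattern $Z$ is identifiable.*

**Intuition.** If $g$ keeps $x$ sparse, then $g^{-\top}$ keeps every normal vector to $T_x$ sparse. Assumptions B1 and B2 ensure that a generic $x$ has a normal vector that is generic in $V_Z$.

**Proposition 4.4 (Obstructions).** *An identifiable pattern meets every slice. If $N>4r$, it also has at least $r+1$ zeros.*

For almost every pattern, these are the only obstructions.

**Theorem 4.5 (Exact threshold).** *Fix $d\ge3$ and $\gamma\in(0,1]$. Let $n=\max_m n_m$, and assume that $n_m\ge\gamma n$ for all $m$. For $0\le k\le N$, let $S$ be a uniformly random $k$-subset of $\Omega$. With probability $1-o(1)$ as $n\to\infty$, uniformly in $k$ and in the format,*
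$$S\text{ is identifiable}\iff S\text{ meets every slice and }N-k\ge r+1 .$$

**Discussion on the assumptions.** By the coupon collector estimate, the slice condition starts to hold at $k=(1+o(1))\,n\log n$. The number $r$ counts the parameters of $G$ beyond scaling, so a single further zero is enough to recover both the bases and the pattern. The condition $d\ge3$ is necessary. A square invertible matrix can be transformed into the identity, which is fixed by every pair $(g,g^{-\top})$.

## 5 Learning Framework

The theory justifies the following program, taken over cores of format $n_1\times\dots\times n_d$:
$$\min\ \|\hat x\|_0\quad\text{subject to}\quad(\hat A_1\otimes\dots\otimes\hat A_d)\,\hat x=\mathcal T. \tag{3}$$

**Corollary 5.1.** *Let $S$ be identifiable. For almost every $x\in V_S$ and all factors of full column rank, every solution of (3) has $\hat x=gx$ and $\hat A_m=A_mg_m^{-1}$ with $g$ monomial. In Example 1, for almost every law $x$ on $S$, the model is determined up to relabeling among all models with the same numbers of classes and at most $|S|$ possible combinations.*

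Thus three views with $n$ hidden classes each are identified by $3n(n-1)+1$ forbidden triples in typical, unknown positions. No anchor observations are needed.

## 6 Conclusion

For almost every pattern of every size, the sparsest Tucker core is unique exactly when no slice is empty and the zeros outnumber the parameters of the change of basis. The threshold theorem is asymptotic and assumes comparable dimensions. The deterministic criteria apply to every format, but they are only sufficient. We do not address noise or an efficient algorithm for (3).

## References

- Allman, Matias, Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
- Anandkumar, Hsu, Janzamin, Kakade (2015). When are overcomplete topic models identifiable? *JMLR* 16.
- Benhamza, Clausel, Tami (2026). Identifiable multimodal causal representation learning under partial latent sharing. arXiv:2605.19135.
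- Bochnak, Coste, Roy (1998). *Real Algebraic Geometry*. Springer.
- Brooksbank, Kassabov, Wilson (2024). Detecting null patterns in tensor data. arXiv:2408.17425.
- Chiantini, Ottaviani (2012). On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.* 33.
- Connelly (2005). Generic global rigidity. *Discrete Comput. Geom.* 33.
- De Lathauwer (2008). Decompositions of a higher-order tensor in block terms, Part II. *SIAM J. Matrix Anal. Appl.* 30.
- Gelfand, Kapranov, Zelevinsky (1994). *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser.
- Gortler, Healy, Thurston (2010). Characterizing generic global rigidity. *Amer. J. Math.* 132.
- Hendrickson (1992). Conditions for unique graph realizations. *SIAM J. Comput.* 21.
- Kiers, ten Berge, Rocci (1997). Uniqueness of three-mode factor models with sparse cores: the 3×3×3 case. *Psychometrika* 62.
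- Kruskal (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.* 18.
- Li, Deng, Sun, Luo, Zhang, Chen (2026). Multimodal LLMs under pairwise modalities. arXiv:2605.21059.
- Mesters, Zwiernik (2024). Non-independent components analysis. *Ann. Statist.* 52.
- Mu (2026). Sparsity induced identifiability in matrix tri-factorisation. arXiv:2607.27507.
- Ribot, Seigal, Zwiernik (2025). Orthogonal eigenvectors and singular vectors of tensors. arXiv:2506.19009.
- Rocci, ten Berge (2002). Transforming three-way arrays to maximal simplicity. *Psychometrika* 67.
- Saha, Barbarino, Gillis (2025). Identifiability of nonnegative Tucker decompositions, Part I. arXiv:2505.12713.
- Spielman, Wang, Wright (2012). Exact recovery of sparsely-used dictionaries. *COLT*.
- Sun et al. (2025). Causal representation learning from multimodal biomedical observations. *ICLR*.
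- ten Berge (2004). Simplicity and typical rank of three-way arrays, with applications to Tucker-3 analysis with simple cores. *J. Chemometrics* 18.
- Tucker (1966). Some mathematical notes on three-mode factor analysis. *Psychometrika* 31.
- Warnke (2016). On the method of typical bounded differences. *Combin. Probab. Comput.* 25.

## Appendix A: Proofs

We use three standard facts from real algebraic geometry (Bochnak et al., 1998). Sets defined by polynomial conditions and quantifiers are semialgebraic. A semialgebraic set is a finite union of smooth manifolds. A semialgebraic null set lies in the zero set of a nonzero polynomial.

### A.1 Proof of Theorem 4.1

For each $S'\subseteq\Omega$, write $E_{S'}=\{(g,x)\in G\times V_S:gx\in V_{S'}\}$ as a finite union of smooth manifolds. By Sard's theorem, almost every $x$ is a regular value of the projection to $V_S$ from all these manifolds. Fix such an $x$ that is also rigid. Let $\hat x=gx$ have support $S'$, with $|S'|\le|S|$.

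Given $v\in V_S$, regularity provides a smooth curve $(g(\tau),x(\tau))$ in $E_{S'}$ through $(g,x)$ with $x'(0)=v$. Differentiating $g(\tau)x(\tau)\in V_{S'}$ gives $gv\in V_{S'}+\mathfrak g\hat x$. Also, $g(\xi x)=(g\xi g^{-1})\hat x$ for $\xi\in\mathfrak g$. Hence
$$gT_x\subseteq V_{S'}+\mathfrak g\hat x .$$
By (2), the left side has dimension $|S|+r$ and the right side has dimension at most $|S'|+r$. So $|S'|=|S|$ and the two spaces are equal. In particular, $V_{S'}\subseteq gT_x$. ∎

### A.2 Proof of Theorem 4.2

Choose one witness for each triple in A1, and attach to it the form $Q(\rho)=\rho_b\rho_{b'}-\rho_c\rho_{c'}$. This form involves only coordinates in $Z$, and it vanishes on tensors of rank at most one. Therefore
$$v\in V_S,\quad \operatorname{rank}(v+\xi x)\le1\quad\Longrightarrow\quad Q(\xi x)=0. \tag{4}$$
For $x\in V_K$ and $\xi\in\mathfrak o$, the definition of a witness gives
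$$Q(\xi x)=x_sx_{s'}\big(\xi^{(m)}_{ai}\big)^2. \tag{5}$$

**Case 1: no slice is light.** The maps $\xi\mapsto Q(\xi x)$ are $r$ quadratic forms in $r$ variables. Their resultant is a polynomial in $x\in V_S$ that vanishes exactly when they have a common nonzero complex root (Gelfand et al., 1994). By (5), it does not vanish at the indicator tensor of $K$.

So, for almost every $x\in V_S$, the hypothesis of (4) forces $\xi=0$ for $\xi\in\mathfrak o$. Taking $v+\xi x=0$ shows that $x$ is rigid. Moreover, every rank-one tensor in $T_x$ lies in $V_S$.

Suppose that $\|gx\|_0\le|S|$, and let $S'$ be the support of $gx$. By Theorem 4.1, the rank-one tensors $g^{-1}e_c$ with $c\in S'$ lie in $T_x$. Hence $g^{-1}V_{S'}\subseteq V_S$.

Take a diagonal $D\in\mathfrak g$ whose diagonal entries are all distinct, and put $\xi=g^{-1}Dg$. Then $\xi x=g^{-1}(D(gx))\in V_S$, so $\xi$ is diagonal by rigidity. The columns of $g_m$ are therefore eigenvectors of $D^{(m)}$, and $g$ is monomial.

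**Case 2: some slice is light.** Now $K=S$. Let $x$ have support $S$, and let $v+\xi x$ have rank at most one, with $v\in V_S$ and $\xi\in\mathfrak o$. By (4) and (5), $\xi^{(m)}_{ai}=0$ whenever $(m,i)$ is not light. Thus
$$\xi x=\sum_{(m,i)\text{ light}}\ \sum_{s\in S,\ s_m=i}\ \sum_{a\ne i}\xi^{(m)}_{ai}\,x_s\,e_{s[m\to a]} .$$
By A2, the cells in this sum are distinct zeros, and every light slice contributes. So $x$ is rigid. Moreover, every rank-one tensor in $T_x$ is supported in the union of $S$ and the spokes.

Take $x$ as in Theorem 4.1, and suppose that $\|gx\|_0\le|S|$. Let $(m,j)$ be a slice that is not light, and let $s$ be its cell from A3. Since $x=\sum_c(gx)_c\,g^{-1}e_c$, some $g^{-1}e_c\in T_x$ is nonzero at $s$. Its restriction to the $m$-line through $s$ is a nonzero multiple of a column of $g_m^{-1}$. By A3, this restriction is supported at $s$ alone. So $g_me_j$ is a multiple of a coordinate vector.

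After multiplying $g$ on the left by a monomial element, we may assume that $g_me_j=e_j$ for all slices $(m,j)$ that are not light. By A2, each $s\in S$ lies in at most one light slice. If it lies in none, then $ge_s=e_s$. If it lies in $(m,i)$, then $ge_s$ is a copy of the column $g_me_i$ placed along its spoke.

These $|S|$ nonzero tensors have disjoint supports. The bound $\|gx\|_0\le|S|$ forces each of them to have a single nonzero entry. Since every light slice meets $S$, the element $g$ is monomial. ∎

### A.3 Proof of Theorem 4.3

The identity $\langle\omega,\xi x\rangle=\langle\xi^\top\omega,x\rangle$ makes the assumptions symmetric in $S$ and $Z$. So assume that $Z$ is identifiable. Choose a nonzero polynomial $f$ on $V_Z$ such that $f(\omega)\neq0$ implies that $\omega$ has support $Z$ and is uniquely sparsest.

Call $\omega\in V_Z$ a *stress* of $x\in V_S$ if $\omega\perp T_x$. This is equivalent to $\omega^\top R_Z(x)=0$, and also to $x^\top R_S(\omega)=0$.

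Choose an $r\times r$ minor $\Delta$ of $R_Z$ with $\Delta(x_0)\ne0$. Where $\Delta(x)\ne0$, the stresses of $x$ are parametrized by their coordinates $\lambda$ on the remaining rows. By Cramer's rule, this parametrization $\omega(x,\lambda)$ is rational.

For $\omega$ near $\omega_0$, let $x(\omega)$ be the orthogonal projection of $x_0$ onto the left kernel of $R_S(\omega)$. By B2 this map is continuous, and by B1 it satisfies $x(\omega_0)=x_0$. We can therefore choose $\omega$ near $\omega_0$ with $f(\omega)\ne0$ and $\Delta(x(\omega))\ne0$. This $\omega$ is a stress of $x(\omega)$, so the rational function $f(\omega(x,\lambda))$ is not identically zero. Hence almost every $x\in V_S$ has a stress $\omega$ with $f(\omega)\ne0$.

Take such an $x$ that also satisfies Theorem 4.1. Suppose that $gx$ has support $S'$ with $|S'|\le|S|$. Then $|S'|=|S|$ and $\omega\perp g^{-1}V_{S'}$. So $g^{-\top}\omega$ vanishes on $S'$, which gives
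$$\|g^{-\top}\omega\|_0\le N-|S|=\|\omega\|_0 .$$
Thus $g^{-\top}$ is monomial, and so is $g$. ∎

### A.4 Proof of Proposition 4.4

If $S$ misses the slice $(m,i)$, adding that slice to a parallel one fixes every $x\in V_S$. So $S$ is not identifiable.

Next, suppose that $S$ is not rigid. Let $U\subseteq V_S$ be the dense open set on which $R_Z(x)$ attains its maximal rank $r'<r$. The derivative of $(g,x)\mapsto gx$ has image $gT_x$, so this map has constant rank $|S|+r'$ on $G\times U$.

For $x\in U$, the fiber over $x$ consists of pairs $(g,g^{-1}x)$ and is a manifold of dimension $\dim G-r'>\sum_mn_m$. The monomial subgroup has dimension $\sum_m n_m$. So some non-monomial $g$ has $g^{-1}x\in V_S$, and $S$ is not identifiable. This covers all patterns with $|Z|<r$.

Finally, let $|Z|=r$, let $S$ be rigid, and let $N>4r$. The polynomial $\Delta=\det R_Z$ on $V_S$ has degree $r$, so at most $r$ coordinates divide it. At most $N/2$ cells of $S$ have no neighbor in $S$, since each $1$-line contains at most one of them. As $|S|>r+N/2$, some $s\in S$ has a neighbor in $S$ and satisfies $x_s\nmid\Delta$.

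Choose $x_0$ with support $S\setminus\{s\}$ and $\Delta(x_0)\ne0$. The row $R_{\{s\}}(x_0)$ is nonzero. We can therefore exchange one cell of $Z$ for $s$ to obtain a set $Z'$ with $R_{Z'}(x_0)$ invertible.

By the implicit function theorem, every $x\in V_S$ near $x_0$ admits a small $\xi\in\mathfrak o$ such that $g=(I+\xi^{(m)})_m$ makes $gx$ vanish on $Z'$. If $x$ has support $S$, then $x_s\ne0$ forces $\xi\ne0$, so $g$ is not monomial. Yet $\|gx\|_0\le|S|$. Uniqueness thus fails on a nonempty open set. ∎

### A.5 Random patterns of density at most one half

From now on, constants depend only on $d$ and $\gamma$. "With overwhelming probability" (w.o.p.) means with probability $1-n^{-\omega(1)}$. Such statements survive union bounds over polynomially many events.

**Lemma A.1.** *If $0.9\,n\log n\le k\le N/2$, then with probability $1-o(1)$ a random $k$-subset either misses a slice or satisfies the assumptions of Theorem 4.2.*

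*Proof.* Include each cell in $S$ independently with probability $p=k/N$. The event $|S|=k$ has probability at least a constant times $k^{-1/2}$. It therefore suffices to bound the failure probability by $O(n^{-0.7})$ when $k\le n\log^2n$, and by $O(n^{-d})$ otherwise.

Put
$$\kappa=\min\{p,\ n\log^2n/N\}=n^{1-d+o(1)},\qquad h=d+3,\qquad t=3hd+2 .$$
Obtain $K$ by keeping each cell of $S$ with probability $\kappa/p$. If $\kappa=p$, then $K=S$, and we declare a slice light when it has fewer than $t$ cells of $S$. If $\kappa<p$, no slice is declared light.

By Chernoff's bound, w.o.p. every slice has at most $\log^3n$ cells of $K$. When $\kappa<p$, it also has at least $\frac12\log^2n$ such cells w.o.p.

**Assumption A1.** Fix $u=(m,i)$. Call a cell of $K\cap u$ *clean* if, in each mode other than $m$, its coordinate differs from that of every other cell of $K\cap u$.

Given their number, reveal the cells of $K\cap u$ in random order. Each repeats an earlier coordinate in a mode other than $m$ with conditional probability at most $n^{-1+o(1)}$. Except with probability $n^{-h+o(1)}$, fewer than $h$ cells do so. Each of these conflicts with at most $d-1$ of the remaining cells, so at most $hd$ cells are not clean.

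Condition on $K\cap u$, and fix $a\ne i$ and $l\neq m$. Pair up the clean cells and form their rectangles in slice $(m,a)$. By cleanness and $d\ge3$, the corners $c,c'$ have no neighbor in $K\cap u$. Distinct rectangles use disjoint coordinates in every mode other than $m$. So each line meets at most one rectangle.

Call a rectangle *spoiled* if a line through one of its corners meets $K\setminus u$. All these lines together contain at most $n^{1+o(1)}$ cells, and $\kappa\le n^{-2+o(1)}$. Except with probability $n^{-h+o(1)}$, they contain fewer than $h$ cells of $K\setminus u$. Then at most $hd$ rectangles are spoiled. An unspoiled rectangle whose corners lie in $Z$ is a witness. There are two cases.

- If $K=S$ and $u$ is not light, there are at least $hd+1$ rectangles. The corners of an unspoiled one automatically lie in $Z$.
- If $\kappa<p$, there are at least a constant times $\log^2n$ rectangles. They lie in $Z$ independently, each with probability at least $1/16$. So w.o.p. more than $hd$ of them do.

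A union bound over at most $dn^2$ triples gives A1 with failure probability $O(n^{-d})$. This finishes the case $\kappa<p$, so assume that $K=S$.

**Assumption A2.** A slice contains at least $0.9\log n$ cells of $S$ in expectation. Even after an $O(1/n)$ fraction of its cells is discarded, it has fewer than $t$ cells of $S$ with probability at most $n^{-0.9+o(1)}$. Discarding prescribed cells and the intersection of two slices makes the relevant events independent. This bounds the expected number of each bad configuration:

| Configuration | Bound, up to a factor $n^{o(1)}$ |
|---|---|
| A spoke contains a second cell of $S$ | $n^{d+1}p^2n^{-0.9}\le n^{-0.9}$ |
| A cell of $S$ lies in two light slices | $n^{d}p\,n^{-1.8}\le n^{-0.8}$ |
| Spokes of distinct cells in distinct modes meet | $n^{d+2}p^2n^{-1.8}\le n^{-0.8}$ |

In the last row, the two cells must agree outside those two modes. Parallel spokes that meet are covered by the first row. So, except with probability $O(n^{-0.7})$, A2 holds whenever $S$ meets every slice.

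**Assumption A3.** Fix $u=(m,j)$ and put $S^u=S\setminus u$. For $l\ne m$, call a slice $(l,i)$ *thin* if it has fewer than $t$ cells of $S^u$. Let $\Lambda$ be the union of $S^u$ and the $l$-lines through the cells of $S^u$ in thin slices $(l,i)$.

Slices of one mode are thin independently. So w.o.p. each mode has at most $n^{0.2}$ thin slices, and $|\Lambda|\le n^{1.2+o(1)}$. The projection $\Pi$ of $\Lambda$ onto $u$ along mode $m$ is independent of $S\cap u$. Hence
$$\mathbb P(|S\cap\Pi|\ge3)\le(n^{1.2+o(1)}p)^3+n^{-\omega(1)}\le n^{-2.4+o(1)} .$$
Except with probability $O(1/n)$, every slice $u$ that is not light therefore has a cell $s\in S\setminus\Pi$.

The $m$-line through $s$ contains no other cell of $S$. It is not a spoke, since $u$ is not light. If a spoke of another mode met it outside $u$, that spoke would lie in $\Lambda$, contradicting $s\notin\Pi$. This proves A3. ∎

### A.6 Random patterns of density above one half

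**Lemma A.2.** *If $N/2<k\le N-r-1$, then with probability $1-o(1)$ a random $k$-subset satisfies the assumptions of Theorem 4.3.*

*Proof.* We will find $r+1$ zeros, forming a set $Y$, such that all maximal minors of $R_Y(x_0)$ are nonzero for some $x_0$. The left kernel of this matrix will supply $\omega_0$.

**Step 1: random choices.** Put $\pi=(r+1)/N=\Theta(n^{2-d})$ and $q_m=n_m(n_m-1)/r=\Theta(1)$. Make the following choices independently.

- Put each cell in $Y$ with probability $\pi$.
- Put each cell in a second set $P$ with probability $1/3$.
- Switch on each $m$-line with probability $q_m/(q_m+\dots+q_d)$.

The *color* of a cell is the least $m$ for which its $m$-line is on. It equals $m$ with probability $q_m$.

A cell of $Y$ is *isolated* if it has no neighbor in $Y$. It is *movable* if it is isolated and lies in $P$, and *fixed* otherwise. A cell is *$m$-usable* if it lies in $P$ and its $d-1$ lines in modes other than $m$ all miss $Y$.

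We claim that for some constant $\eta>0$, the following hold w.o.p.

- **(E0)** Each line has at most $\log^2n$ cells of $Y$, and each slice has $O(n)$.
- **(E1)** In each slice $(m,a)$, the number of fixed cells of color $m$, plus $q_m$ times the number of movable cells, is $n_m+O(n^{2/3})$.
- **(E2)** For each $(m,a,i)$ with $a\ne i$, slice $(m,a)$ has at least $\eta n$ fixed isolated cells $y$ of color $m$ such that $y[m\to i]$ is $m$-usable.
- **(E3)** For distinct slices $u,v$, there is a mode different from theirs with at least $\eta n$ slices $w$ such that $u\cap w$ and $v\cap w$ each contain a movable cell.
- **(E4)** Each $m$-line has at least $\eta n$ cells that are $m$-usable.
- **(E5)** Let $Y'$ be a subset of $Y$ in slice $(m,a)$, and let $J\subseteq[n_m]\setminus\{a\}$. If $|Y'|,|J|\ge\eta n$, then $y[m\to i]$ is $m$-usable for some $y\in Y'$ and $i\in J$.

**Step 2: proof of the claim.** We repeatedly use that $(1-\pi)^{O(n)}$ is bounded below. Chernoff's bound gives (E0). It also gives (E4), because the cells of an $m$-line are $m$-usable independently, each with probability bounded below.

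*For (E1),* condition on $Y$ and $P$. The quantity for a slice $u=(m,a)$ has mean $q_m|Y\cap u|$, which is $n_m+O(n^{2/3})$ w.o.p. Switching a line $\ell$ changes it by at most $|\ell\cap Y\cap u|$. By (E0), the squares of these bounds sum to $O(n\log^2n)$. McDiarmid's inequality gives (E1).

*For (E2) and (E3),* we use the following Bernstein-type inequality (see Warnke, 2016). If $F$ depends on $M$ independent Bernoulli$(\pi)$ variables, and changing one of them changes $F$ by at most $L$, then
$$\mathbb P(|F-\mathbb EF|\ge\tau)\le2\exp\Big(-\frac{\tau^2}{2\pi ML^2+2L\tau/3}\Big). \tag{6}$$
Let $W$ be a union of two slices. Suppose that $F(Y)$ has $L=O(1)$ and is determined by $Y\cap W$ together with the cells of $Y$ on lines through $Y\cap W$. Apply (6) first to $\mathbb E[F\mid Y\cap W]$, where $\pi M=O(n)$. Then apply it to $F$ given $Y\cap W$, where w.o.p. $M=O(n^2)$ and again $\pi M=O(n)$. This gives
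$$F=\mathbb EF+O(n^{2/3})\quad\text{w.o.p.} \tag{7}$$
Note also that adding one cell to $Y$ changes the set of isolated cells by at most $d+1$ elements.

For (E2), let $F$ count the isolated $y$ in $(m,a)$ such that the lines through $y[m\to i]$ in modes other than $m$ miss $Y$. Each line contains at most one isolated cell, so $L=2d$ works. Moreover,
$$\mathbb EF\ge\pi(N/n_m)(1-\pi)^{2dn}=\Theta(n).$$
By (7), $F=\Theta(n)$ w.o.p. Given $Y$, each counted $y$ has color $m$, lies outside $P$, and has $y[m\to i]\in P$, with probability $2q_m/9$. These events are independent, since isolated cells share no line. Chernoff's bound gives (E2).

For (E3), fix a mode different from those of $u$ and $v$. Let $F$ count its slices $w$ such that $C=u\cap w$ and $C'=v\cap w$ each contain an isolated cell. Here $L=d+1$ works.

Both $C$ and $C'$ have size $\Theta(1/\pi)$, and they overlap in an $O(1/n)$ fraction. A cell of $C\setminus C'$ has at most one neighbor in $C'$. So there are $\Theta(\pi^{-2})$ pairs of non-neighbors $(c,c')\in(C\setminus C')\times(C'\setminus C)$.

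For each such pair, consider the event that $c$ and $c'$ lie in $Y$, and that no other cell of $Y$ lies in $C\cup C'$ or on a line through $c$ or $c'$. These events are disjoint, and each has probability $\pi^2(1-\pi)^{O(1/\pi)}=\Theta(\pi^2)$. Hence $\mathbb EF=\Theta(n)$, and (7) applies. Given $Y$, the isolated cells of each counted $w$ are movable with probability at least $1/9$, independently over $w$. Chernoff's bound gives (E3).

*For (E5),* condition on the part of $Y$ in $(m,a)$, assumed to satisfy (E0), and fix $Y'$ and $J$. Greedily choose $\lceil\log n\rceil$ cells of $Y'$ of which no two are neighbors.

For $i\in J$, move these cells to slice $(m,i)$ and consider their lines within that slice. Only $O(\log^2n)$ cells lie on the lines of two different moved cells, and these miss $Y$ with probability $1-o(1)$. The remaining requirements for $m$-usability are independent across the moved cells, and each has probability bounded below. So none of them is $m$-usable with probability $o(1)$.

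These failures are independent over $i$, so they all occur with probability at most $o(1)^{\eta n}$. This absorbs the $2^{O(n)}$ choices of $(Y',J)$ and proves the claim.

Now condition on $|Y|=r+1$. This event has probability at least a constant times $1/n$, so (E0)–(E5) still hold w.o.p. Fix any $y_0\in Y$ and put $B=Y\setminus\{y_0\}$. The next two steps are deterministic. They show that $\det R_B$ is a nonzero polynomial on $V_{P\setminus Y}$.

**Step 3: balancing the colors.** We recolor the movable cells so that every slice $(m,a)$ has exactly $n_m-1$ cells of $B$ of color $m$.

Let a fixed cell of $B$ of color $m$ give weight $1$ to its slice of mode $m$. Let a movable cell of $B$ give weight $q_m$ to its slice of mode $m$, for every $m$. For $u=(m,a)$, let $\delta_u$ be the weight received minus $n_m-1$. By (E1), $\delta_u=O(n^{2/3})$. Since $|B|=r$, we have $\sum_u\delta_u=0$.

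Choose amounts $f_{uv}\ge0$, for $\delta_u>0>\delta_v$, with $\sum_vf_{uv}=\delta_u$ and $\sum_uf_{uv}=-\delta_v$. By (E3), at least $\eta n-1$ slices $w$ of a third mode have movable cells of $B$ in both $u\cap w$ and $v\cap w$. Split $f_{uv}$ equally among them. For each such $w$, a movable cell in $u\cap w$ shifts that share of its weight from $u$ to $w$. A movable cell in $v\cap w$ shifts the same share from $w$ to $v$.

A given cell is used only for pairs $(u,v)$ with $u$ or $v$ among its own $d$ slices, and for at most one $w$ per pair. Its weights therefore change by $O(n^{2/3}/n)=o(1)$, and they remain positive.

Every slice $(m,a)$ now receives exactly $n_m-1$. This is a feasible solution of a bipartite transportation problem from movable cells to slices, with integer supplies and demands. Hence an integral solution exists. Recolor each movable cell by the mode of the slice to which this solution assigns it.

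**Step 4: the determinant.** Keep as variables the entries $x_{y[m\to i]}$ for which $y\in B$ has color $m$ and $y[m\to i]$ is $m$-usable. Set all other entries to zero. The retained cells lie in $P\setminus Y$.

Such a variable appears in $R_B(x)$ only in columns of mode $m$, and only in rows $y'$ on the $m$-line through $y$. If $y'\ne y$, then neither cell is isolated, so both have kept their colors. Their common $m$-line is on, so $y'$ has color at most $m$. Grouping rows by color and columns by mode therefore makes $R_B(x)$ block triangular.

Each diagonal block splits further by slices. The block of slice $(m,a)$ is the square matrix $(x_{y[m\to i]})$ of order $n_m-1$, where $y$ ranges over its cells in $B$ of color $m$, and $i\ne a$. Its nonzero entries are distinct variables. Its determinant is thus nonzero provided that the bipartite graph of $m$-usable pairs $(y,i)$ has a perfect matching.

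By (E2) and (E4), this graph has minimum degree at least $\eta n-1$. If Hall's condition failed, there would be nonempty sets $Y'$ and $J$ on opposite sides with no edge between them and $|Y'|+|J|\ge n_m$. The degree bound would give $|Y'|,|J|\ge\eta n$, contradicting (E5). Hence $\det R_B\not\equiv0$.

**Step 5: the pair $(x_0,\omega_0)$.** Since $y_0$ was arbitrary, some $x_0\in V_{P\setminus Y}$ makes all maximal minors of $R_Y(x_0)$ nonzero. By Cramer's rule, its left kernel is spanned by a vector $\omega_0$ with support exactly $Y$.

W.o.p. we have $|P|\le N/2<k$. Extend $P\setminus Y$ to a $k$-set $S$ by adding uniformly random cells outside $Y$. This is possible because $k\le N-r-1$. In the exceptional case $|P|>N/2$, choose $S$ uniformly among the $k$-subsets of $\Omega\setminus Y$. The law of $S$ is invariant under all permutations of $\Omega$, so $S$ is a uniform $k$-subset.

We have $x_0\in V_S$ and $Y\subseteq Z$. So B1 holds, and $R_Z(x_0)$ has rank $r$. Finally, for each $(m,a,i)$, take $y$ from (E2) and put $s=y[m\to i]\in S$. The only neighbor of $s$ in $Y$ is $y$, so for $\xi\in\mathfrak o$,
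$$(\xi\omega_0)_s=\xi^{(m)}_{ia}\,(\omega_0)_y .$$
Hence $R_S(\omega_0)$ has rank $r$, which gives B2. ∎

### A.7 Proof of Theorem 4.5

For large $n$ we have $N>4r$, so Proposition 4.4 gives the forward implication for every pattern. For the converse, we distinguish four ranges of $k$.

1. **$k<0.9\,n\log n$.** Include each cell in a set independently with probability $0.95\,n\log n/N$. In a mode with $n_m=n$, the slices are missed independently, each with probability $n^{-0.95+o(1)}$. With probability $1-o(1)$, this set misses a slice and has at least $k$ cells. A uniform $k$-subset of it then misses a slice too, so both sides of the equivalence are false.
2. **$0.9\,n\log n\le k\le N/2$.** Apply Lemma A.1 and Theorem 4.2.
3. **$N/2<k\le N-r-1$.** The complement $Z$ is uniform, and its size lies between $r+1=\Theta(n^2)$ and $N/2$. By a union bound, it meets every slice with probability $1-o(1)$. By the second range, it is identifiable with probability $1-o(1)$. Lemma A.2 and Theorem 4.3 transfer this to $S$.
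4. **$k\ge N-r$.** The right side of the equivalence is false. ∎

### A.8 Proof of Corollary 5.1

Let $x$ be uniquely sparsest. Its mode-$m$ unfolding has rank $n_m$. Otherwise a nonzero row vector $\phi$ would annihilate it, and $I+v\phi$ would fix $x$ for every $v$. A small $v$ with no zero entry would make this matrix invertible and non-monomial, a contradiction.

The mode-$m$ unfolding of $\mathcal T$ therefore has the same column space as $A_m$. Any feasible $\hat A_m$ has $n_m$ columns whose span contains this space. So $\hat A_m=A_mg_m^{-1}$ with $g_m$ invertible, and $\hat x=gx$. If $\|\hat x\|_0\le\|x\|_0$, then $g$ is monomial.

In Example 1, the columns of $A_m$ and $\hat A_m$ sum to one, so each $g_m$ is a permutation. The exceptional set of cores is invariant under scaling, so it is also null in the probability simplex on $S$. ∎
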